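\documentclass{amsart}

\begin{document}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exe}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title[Uniqueness of the Szeg\H{o} criterion]{Uniqueness of the Szeg\H{o} criterion and applications to multivariate prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theorems of Szeg\H{o} and of Helson and Lowdenslager on prediction from the past, and Kolmogorov's theorem on interpolation, decide by an integral test whether the prediction error vanishes. We prove that, for spectral densities $W$ which are invertible almost everywhere, no observation set leads to a further test. Take any set of non-zero observation times other than $\Z\setminus\{0\}$, and any non-trivial $n$-variate prediction error of Helson--Lowdenslager type. If its vanishing is decided by an integral test, or merely by the distribution of the values of $W$, then either it never vanishes, or it vanishes exactly when $\log\det W$ is not integrable. If the observation set is also non-empty and the distribution determines the error up to a bounded factor, for bounded densities with bounded inverse, then for these densities the error is comparable to the expression of Helson and Lowdenslager. For $n\ge3$ the observation set must then be a half-line. The proofs combine a Ramsey theorem of Deuber and Hindman with analytic martingales.
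\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Linear prediction theory rests on two results in which one integral of the spectral density decides whether a prediction error vanishes. The first is due to G.~Szeg\H{o} \cite{Sz} and, in its multivariate form, to H.~Helson and D.~Lowdenslager \cite{HL} and N.~Wiener and P.~Masani \cite{WM}. The second is due to A.~N.~Kolmogorov \cite{Ko}. We ask whether some other set of observations gives rise to a third result of this kind.

Let $\cM$ be the algebra of complex $n\times n$ matrices and $\cM^\geq$ its cone of non-negative Hermitian elements. Let $L$ be the normalized Lebesgue measure on the unit circle $\T$; integrals refer to $L$ unless stated otherwise. A \emph{density} is an integrable function $W:\T\to\cM^\geq$. We call it \emph{invertible} if $\det W>0$ almost everywhere. For $C\subseteq\Z$, let $\cP(C)$ consist of the finite sums $\sum_{s\in C}A_sz^s$, with scalar, row or matrix coefficients according to the context. An \emph{observation set} is any subset $\cO$ of $\Z\setminus\{0\}$, and we put $\cO'=\Z\setminus(\cO\cup\{0\})$. The prediction error matrix is
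\[
 \Delta(\cO;W)=\inf\Big\{\int(I-P)W(I-P)^*:P\in\cP(\cO)\Big\},
\]
an infimum in Loewner's order. For $n=1$ we write $w$ and $d(\cO;w)$ instead of $W$ and $\Delta(\cO;W)$.

\begin{thm}\label{t1.1}{\rm \cite{Sz,HL,WM}}
For every density, $\det\Delta(\pm\N;W)=\exp\int\log\det W$. This number is zero if and only if $\log\det W$ is not integrable.
\end{thm}

\begin{thm}\label{t1.2}{\rm \cite{Ko}}
For every scalar density, $d(\Z\setminus\{0\};w)=(\int w^{-1})^{-1}$. This number is zero if and only if $w^{-1}$ is not integrable.
\end{thm}

M.~Frank, L.~Klotz and A.~Lasarow \cite{FKL} recently proposed to determine, for an observation set $\cO$ and a non-empty set $\cA\subseteq\cM$, the error
\begin{equation}\label{f1.1}
 d(\cO;\cA;W)=\inf\Big\{\tr\int(A-P)W(A-P)^*:A\in\cA,\ P\in\cP(\cO)\Big\}.
\end{equation}
It equals $\iota(\Delta(\cO;W);\cA)$, where $\iota(S;\cA)=\inf\{\tr(ASA^*):A\in\cA\}$. The choice of Helson and Lowdenslager is $\cA_1=\{A:\det A=1\}$, for which $\iota(S;\cA_1)=n(\det S)^{1/n}$. Throughout we assume that $0$ is not in the closure of $\cA$, since otherwise \eqref{f1.1} is identically zero. The function $\iota$ is computed in \cite{FKL} for many sets $\cA$. To return from there to the density one needs information on $\Delta(\cO;W)$, and this is available for few observation sets.

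We treat all pairs $(\cO,\cA)$ at once. The \emph{distribution} of $W$ is the image of $L$ under $W$. We say that $(\cO,\cA)$ \emph{admits a criterion} if, for invertible densities, the validity of the equality $d(\cO;\cA;W)=0$ depends only on the distribution of $W$. This covers every test of the form
\begin{equation}\label{f1.2}
 d(\cO;\cA;W)=0\quad\Longleftrightarrow\quad\int\Phi(z,W(z))\,{\rm d}L(z)=\infty
\end{equation}
with a Borel function $\Phi:\T\times\cM^\geq\to[0,\infty]$, even though $\Phi$ may depend on $z$, cf.~Proposition \ref{p2.4}. Our main result is the following.

\begin{thm}\label{t1.3}
Let $\cO\ne\Z\setminus\{0\}$, and suppose that $(\cO,\cA)$ admits a criterion. Then one of the following holds.
\begin{itemize}
\item[(i)] $d(\cO;\cA;W)>0$ for every invertible density $W$.
\item[(ii)] For every density $W$, the error $d(\cO;\cA;W)$ is zero if and only if $\log\det W$ is not integrable.
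\end{itemize}
In case {\rm (ii)} the function $\iota(\,\cdot\,;\cA)$ vanishes at all singular matrices, and no non-empty sum of at most $n$ elements of $\cO'$, repetitions allowed, equals zero.
\end{thm}

As far as we know, this is new already for $n=1$. It shows, for instance, that there is no observation set for which exact prediction is equivalent to $\int w^{-\beta}=\infty$ with some $\beta\in(0,1)$, or to $\int|\log w|^\beta=\infty$ with some positive $\beta\ne1$. Thresholds strictly between those of Szeg\H{o} and Kolmogorov do occur as one-sided conditions, cf.~Example \ref{e7.3}.

The second theorem concerns the size of the error. Let $\cW$ be the class of bounded densities with bounded inverse. On $\cW$ the matrices $\Delta(\emptyset;W)=\int W$ and $\Delta(\Z\setminus\{0\};W)=(\int W^{-1})^{-1}$ depend only on the distribution, so we leave these two sets aside.

\begin{thm}\label{t1.4}
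Let $\cO$ and $\cO'$ be non-empty. Suppose that there is a constant $K\ge1$ such that $d(\cO;\cA;W)\le K\,d(\cO;\cA;V)$ whenever $V,W\in\cW$ have the same distribution. Put $c=\iota(I;\cA)$. Then
\begin{gather}
 K^{1-n}c\,(\det S)^{1/n}\le\iota(S;\cA)\le K^{n-1}c\,(\det S)^{1/n},\qquad S\in\cM^\geq,\label{f1.3}\\
 K^{-n}c\le d(\cO;\cA;W)\,\exp\Big(-\frac1n\int\log\det W\Big)\le K^nc,\qquad W\in\cW.\label{f1.4}
\end{gather}
If $n\ge3$ or $K=1$, then $\cO=\N$ or $\cO=-\N$.
\end{thm}

Conversely, by Theorem \ref{t1.1}, a half-line together with \eqref{f1.3} gives the hypothesis with some constant. So for $n\ge3$ all pairs with this property are determined.

Section \ref{s2} contains auxiliary facts and deals with sets $\cO$ that contain no long intervals. Section \ref{s3} provides the main tool: after suitable measure-preserving changes of the variable, every observation set behaves asymptotically on $\cW$ like $\emptyset$, $-\N$ or $\Z\setminus\{0\}$ (Theorem \ref{t3.3}). In Section \ref{s4} we construct densities with a prescribed distribution whose prediction error is zero or positive. Section \ref{s5} proves Theorem \ref{t1.3} and its analogues for completeness of exponentials and for random fields. Theorem \ref{t1.4} is proved in Section \ref{s6}, and Section \ref{s7} gives examples and open problems.

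The closest converse result known to us is that of T.~P.~Srinivasan and J.-K.~Wang \cite{SW}: among algebras on which the integral is multiplicative, Szeg\H{o}'s formula characterizes the weak$^*$ Dirichlet algebras. We assume neither an algebraic structure nor a particular form of the answer. Sufficient conditions for exact prediction from a part of the past were studied by A.~Olevskii and A.~Ulanovskii \cite{OU}. Our proofs borrow the lacunary substitution used by J.~Bourgain \cite{Bo} to pass from martingales to the circle, and the approximation of analytic functions by analytic martingales, cf.~\cite{Ed,BS}. The Ramsey theorem of W.~Deuber and N.~Hindman \cite{De,DH} makes these tools applicable to an arbitrary set of frequencies.

The other standard observation sets, which are collected in \cite{FKL}, fit into Theorem \ref{t1.3} as follows, cf.~Section \ref{s7}:
\begin{itemize}
\item Nakazi's set $(-\N)\cup\{1,\ldots,k\}$, cf.~\cite{Na,KL}: case (ii) for $\cA=\cA_1$ and every $n$;
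\item Pourahmadi's set $(-\N)\setminus\{-k\}$, cf.~\cite{CMP,KL}: case (ii) for $n=1$, and no criterion for any $\cA$ if $n\ge2$;
\item periodic observations $m+k\Z$ with $0<m<k$, cf.~\cite{KM}: case (i).
\end{itemize}

\section{Preliminaries and the case of bounded gaps}\label{s2}

The matrix $\Delta(\cO;W)$ is increasing and positively homogeneous in $W$, and it is invariant under rotations of the variable. Replacing $W(z)$ by $W(\bar z)$ amounts to replacing $\cO$ by $-\cO$. Moreover,
\[
 \Delta(\cO;wI)=d(\cO;w)I,\qquad \Delta(\cO;RWR^*)=R\,\Delta(\cO;W)R^*
\]
for invertible $R\in\cM$. The function $\iota(\,\cdot\,;\cA)$ is increasing and positively homogeneous, and $\iota(I;\cA)>0$. Hence it is positive and continuous at invertible matrices. As an infimum of continuous linear functionals, $d(\cO;\cA;\,\cdot\,)$ is upper semicontinuous in the $L^1$-norm. We write $\lambda_n(S)$ for the smallest eigenvalue of $S$, and $\Pi_C$ for the orthogonal projection of $L^2$ onto the closure of $\cP(C)$.

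By a \emph{law} we mean the distribution $\mu$ of an invertible density. The set $\cX(\mu)$ of all densities with distribution $\mu$ is closed in $L^1$. It is uniformly integrable, so that on it convergence in $L^1$ and in measure coincide. A property holds for \emph{generic} $W\in\cX(\mu)$ if it holds on a dense $G_\delta$-subset. By Baire's theorem, countably many generic properties can be realized simultaneously.

\begin{lem}\label{l2.1}
\begin{itemize}
\item[(i)] If $f\in L^2$, $\Pi_\cO f=0$ and $\int f=1$, then $d(\cO;w)\ge(\int|f|^2/w)^{-1}$ for every invertible scalar density $w$.
\item[(ii)] If $H$ is a square-integrable matrix function with $n$ columns and $\Pi_\cO H=0$, then $\Delta(\cO;H^*H)\ge(\int H)^*(\int H)$.
\end{itemize}
\end{lem}

\begin{proof}
For $P\in\cP(\cO)$ we have $\int(1-P)\bar f=1$ and $\int(I-P)H^*=\int H^*$. Apply the Cauchy--Schwarz inequality.
\end{proof}

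Since $L$ has no atoms, every Borel measure of total mass $L(E)$ on a Euclidean space is the distribution of a function defined on the measurable set $E\subseteq\T$. We use this repeatedly.

\begin{lem}\label{l2.2}
Let $V_k$ be measurable functions on $\T$ with values in a Euclidean space. Suppose that their distributions, as well as given probability measures $\mu_k$, converge weakly to a probability measure $\mu$. Then there are functions $W_k$ with distributions $\mu_k$ such that $W_k-V_k\to0$ in measure.
\end{lem}

\begin{proof}
Given $\varepsilon>0$, partition the space into Borel sets $S_0,\ldots,S_m$ with $\mu$-null boundaries such that $\mu(S_0)<\varepsilon$ and the other sets have diameter less than $\varepsilon$. Both $L(V_k^{-1}S_i)$ and $\mu_k(S_i)$ tend to $\mu(S_i)$. Changing the sets $V_k^{-1}S_i$ by sets of measure $o(1)$, we get a partition of $\T$ into sets of measures $\mu_k(S_i)$. On the $i$th set let $W_k$ have the distribution $\mu_k|_{S_i}$. Then $L\{|W_k-V_k|>\varepsilon\}<2\varepsilon$ for large $k$. Now let $\varepsilon$ tend to zero slowly with $k$.
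\end{proof}

\begin{lem}\label{l2.3}
Let $W=I-H$ with $H=H^*$ and $\operatorname{ess\,sup}\|H(z)\|<1$. Put $H_0=H$ and $H_{r+1}=(\Pi_\cO H_r)H$. Then $\Delta(\cO;W)=I-\sum_{r\ge0}\int H_r$.
\end{lem}

\begin{proof}
The $L^2$-norms of the $H_r$ decrease geometrically. For $Q=I+\sum_r\Pi_\cO H_r$ we have $QH=\sum_rH_r$, hence $\Pi_\cO(QW)=0$. These are the normal equations, so $\Delta(\cO;W)=\int QWQ^*=\int QW=I-\int QH$.
\end{proof}

\begin{pro}\label{p2.4}
If \eqref{f1.2} holds for all invertible densities, then $(\cO,\cA)$ admits a criterion.
\end{pro}

\begin{proof}
Call an invertible density good if its error is positive. The constant $I$ is good, and so is every rotation of a good density. Let $\Psi(S)\in[0,\infty]$ be the smallest median of $\Phi(\,\cdot\,,S)$. We show that $W$ is good if and only if $\int\Psi(W)<\infty$.

If $W$ is good, then $\int\Phi(tz,W(z))\,{\rm d}L(z)$ is finite for all $t\in\T$. Hence it is bounded for $t$ in a set $T$ with $L(T)\ge3/4$. For every $z$ we have $\int_T\Phi(tz,W(z))\,{\rm d}L(t)\ge\Psi(W(z))/4$. Fubini's theorem gives $\int\Psi(W)<\infty$.

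Conversely, let $\int\Psi(W)<\infty$. Put $E_t=\{z:\Phi(tz,W(z))\le\Psi(W(z))\}$, and let $W_t$ equal $W$ on $E_t$ and $I$ elsewhere. The density $W_t(\bar tz)$ is good by \eqref{f1.2}, and hence so is $W_t$. Thus $\int_{E_t}\Phi(z,W(z))\,{\rm d}L(z)$ is finite for all $t$, and bounded on a set $T$ with $L(T)\ge3/4$. For every $z$ the set $\{t\in T:z\in E_t\}$ has measure at least $1/4$. Integration over $T$ shows that $W$ is good.
\end{proof}

The next result uses a simple case of the frame inequality of Duffin and Schaeffer \cite{DS}, whose proof we include.

\begin{pro}\label{p2.5}
Suppose that $\cO$ does not contain arbitrarily long intervals of integers. Then for every law $\mu$ there is a $W\in\cX(\mu)$ such that $\Delta(\cO;W)$ is invertible.
\end{pro}

\begin{proof}
Choose $r$ with $\Z=\bigcup_{i=0}^{r-1}(\cO'+i)$, and let $J=\{z\in\T:|z-1|<1/(2r^2)\}$. For $g\in L^2(J)$,
\[
 \|g\|_2\le\sum_{i=0}^{r-1}\|\Pi_{\cO'}(z^{-i}g)\|_2\le r\|\Pi_{\cO'}g\|_2+\tfrac12\|g\|_2 .
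\]
So $\Pi_{\cO'}$ is bounded below on $L^2(J)$. Its adjoint, the restriction map from $\Pi_{\cO'}L^2$ to $L^2(J)$, is therefore onto. Hence some $f\in1+\Pi_{\cO'}L^2$ vanishes on $J$. Choose $t>0$ with $\mu\{\lambda_n<t\}\le L(J)$, and $W\in\cX(\mu)$ with $\lambda_n(W)\ge t$ outside $J$. Lemma \ref{l2.1}(i) gives $\Delta(\cO;W)\ge d(\cO;\lambda_n(W))I\ge t\|f\|_2^{-2}I$.
\end{proof}

\section{Deuber sets and transference}\label{s3}

A \emph{Deuber set of order $p$} is a subset of $\N$ of the form
\begin{equation}\label{f3.1}
 \Big\{x_j+\sum_{0\le i<j}a_ix_i:\ 0\le j\le p,\ a_i\in\Z,\ |a_i|\le p\Big\},\qquad x_0,\ldots,x_p\in\N .
\end{equation}
These are special cases, with $c=1$, of the $(m,p,c)$-sets of \cite{De}. Since all elements of \eqref{f3.1} are positive,
\begin{equation}\label{f3.2}
 x_j>p\,(x_0+\ldots+x_{j-1}).
\end{equation}
We call $C\subseteq\Z$ \emph{rich} if $C$ or $-C$ contains Deuber sets of arbitrarily large order. A set containing arbitrarily long intervals is rich, because the $x_j$ can be chosen one after another as centres of such intervals.

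\begin{thm}\label{t3.1}{\rm \cite{DH}}
In every finite partition of $\N$ one cell contains Deuber sets $D_1,D_2,\ldots$ of orders $1,2,\ldots$, together with all sums $\sum_{i\in F}s_i$, where $F\subset\N$ is finite and non-empty and $s_i\in D_i$.
\end{thm}

A rich set need not contain a pair $\{s,2s\}$, so it need not contain the frequencies of the first two powers of any monomial. The following proposition supplies a substitute. In it $\varphi_k^l$ denotes the pointwise power.

\begin{pro}\label{p3.2}
Let $C$ be rich. There are measure-preserving maps $\varphi_k:\T\to\T$ with the following properties.
\begin{itemize}
\item[(i)] For every $l\in\N$ there are $y_{k,l}\in\cP(C)$ such that $|y_{k,l}|\le3$ and $y_{k,l}-\varphi_k^l\to0$ in $L^2$ as $k\to\infty$.
\item[(ii)] $\int u\cdot(g\circ\varphi_k)\to\int u\int g$ for all $u\in L^1$ and $g\in L^\infty$.
\end{itemize}
\end{pro}

\begin{proof}
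Passing to complex conjugates if necessary, we may assume that $C$ itself contains the Deuber sets. Fix $k\in\N$ and put $\delta=4^{-k}$. Let $\zeta_1,\zeta_2,\ldots$ be independent and uniformly distributed on $\T$. Define trigonometric polynomials in these variables by
\[
 Z_0=0,\qquad Z_j=Z_{j-1}+e_j,\qquad e_j=\delta(1-|Z_{j-1}|^2)\zeta_j .
\]
Since $|e_j|\le(1-|Z_{j-1}|)/2$, we have $|Z_j|<1$. The $e_j$ are martingale differences, so $\sum_j{\mathbb E}|e_j|^2\le1$. Hence we can fix $m$ with ${\mathbb E}(1-|Z_m|^2)^2<1/k$.

Let $1\le l\le k$. By the binomial formula, $Z_j^l=Y_j+R_j$, where
\[
 Y_j=\sum_{i\le j}lZ_{i-1}^{l-1}e_i,\qquad R_j=\sum_{i\le j}\ \sum_{r=2}^l\binom lrZ_{i-1}^{l-r}e_i^r .
\]
The inner sums are martingale differences, because ${\mathbb E}\zeta_i^r=0$, and they are bounded by $2^l\delta|e_i|$. Thus $\|R_m\|_2\le2^{-k}$. Let $\tau$ be the first index $j$ with $|Y_j|>2$. At this index $|R_j|>1$, so Doob's inequality gives ${\mathbb P}(\tau\le m)\le4^{-k}$. The stopped variable satisfies
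\[
 |Y_{\tau\wedge m}|\le2+l\delta\le3,\qquad\|Z_m^l-Y_{\tau\wedge m}\|_2\le\|R_m\|_2+4\,{\mathbb P}(\tau\le m)^{1/2}\le5\cdot2^{-k}.
\]
It has the form $\sum_{j\le m}b_j(\zeta_1,\ldots,\zeta_{j-1})\zeta_j$. So each of its frequencies in $\Z^m$ is a non-zero vector whose last non-zero entry is $1$. A suitable Fej\'er mean $Y^{(l)}$ is a trigonometric polynomial with the same property, with $|Y^{(l)}|\le3$, and with $\|Z_m^l-Y^{(l)}\|_2\le6\cdot2^{-k}$.

Choose a Deuber set \eqref{f3.1} in $C$ whose order $p$ exceeds $k$, $m$, and the degrees in each variable of the polynomials
\[
 (1-|Z_m|^2)^2,\qquad Y^{(l)},\qquad|Z_m^l-Y^{(l)}|^2,\qquad l\le k .
\]
Substitute $\zeta_j=z^{x_j}$, $1\le j\le m$. By \eqref{f3.2} no non-zero frequency of these polynomials is sent to $0$, so their integrals do not change. The polynomial $Y^{(l)}$ becomes some $y_{k,l}\in\cP(C)$, and by \eqref{f3.2} its frequencies exceed $px_0\ge k$. The polynomial $Z_m$ becomes a function $\psi_k$ with
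\[
 |\psi_k|\le1,\qquad\int(1-|\psi_k|^2)^2<1/k,\qquad\|\psi_k^l-y_{k,l}\|_2\le6\cdot2^{-k}\quad(l\le k).
\]
Put $y_{k,l}=0$ for $l>k$. Every weak limit point of the distributions of the $\psi_k$ is carried by $\T$ and annihilates all positive powers of the variable, so it equals $L$. Lemma \ref{l2.2} yields functions $\varphi_k$ with distribution $L$ and $\varphi_k-\psi_k\to0$ in measure. This proves (i).

The frequencies of $y_{k,l}$ tend to infinity with $k$. Hence $\varphi_k^l\to0$ weakly in $L^2$ for every $l\ne0$. This is (ii) for bounded $u$ and trigonometric polynomials $g$. The general case follows by approximating first $g$ and then $u$ in $L^1$.
\end{proof}

\begin{thm}\label{t3.3}
For every observation set $\cO$ there are a set $\cO_*\in\{\emptyset,-\N,\Z\setminus\{0\}\}$ and measure-preserving maps $\varphi_k:\T\to\T$ such that, for all $n$ and all $W\in\cW$,
\[
 \lim_{k\to\infty}\Delta(\cO;W\circ\varphi_k)=\Delta(\cO_*;W).
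\]
\end{thm}

\begin{proof}
Partition $\N$ into four cells according to which of $s$ and $-s$ belong to $\cO$. One cell is rich. After a change of sign, if necessary, we obtain a rich set $C$ with one of three properties: $C\cup(-C)\subseteq\cO'$; or $C\subseteq\cO'$ and $-C\subseteq\cO$; or $C\cup(-C)\subseteq\cO$. Let $\cO_*$ be $\emptyset$, $-\N$ or $\Z\setminus\{0\}$, respectively. By Proposition \ref{p3.2}(i),
\begin{equation}\label{f3.3}
 \Pi_\cO(f\circ\varphi_k)-(\Pi_{\cO_*}f)\circ\varphi_k\to0\quad\text{in }L^2
\end{equation}
for $f=z^l$, $l\in\Z$, and hence for all $f\in L^2$. After scaling, $W=I-H$ as in Lemma \ref{l2.3}. Let $H_r$ be the terms of that lemma for $(\cO_*,W)$, and $H_{r,k}$ those for $(\cO,W\circ\varphi_k)$. By \eqref{f3.3} and induction on $r$, we have $H_{r,k}-H_r\circ\varphi_k\to0$ in $L^2$. The series converge uniformly in $k$, and the assertion follows.
\end{proof}

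\section{Densities with a prescribed distribution}\label{s4}

Theorem \ref{t3.3} concerns densities whose errors are all positive. To control the vanishing of the error we need constructions with infinitely many steps. The first shows that a small part of a distribution can force the error to be zero.

\begin{pro}\label{p4.1}
Suppose that either $\cO$ is rich and $\cO_*=-\N$, or $\cO\cap(-\cO)$ is rich and $\cO_*=\Z\setminus\{0\}$. Let $\mu$ be a law. Assume that there are densities $V_j$ and sets $E_j\subseteq\T$ such that $V_j=I$ outside $E_j$, the distribution $\nu_j$ of $V_j|_{E_j}$ satisfies $\nu_j\le\mu$, and
\[
 L(E_j)\to0,\qquad d(\cO_*;\cA;V_j)\to0 .
\]
Then $d(\cO;\cA;W)=0$ for generic $W\in\cX(\mu)$.
\end{pro}

\begin{proof}
Apply Proposition \ref{p3.2} to $C=-\cO$ in the first case and to $C=\cO\cap(-\cO)$ in the second. For every $P\in\cP(\cO_*)$ we obtain uniformly bounded $P_k\in\cP(\cO)$ with $P_k-P\circ\varphi_k\to0$ in measure.

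For $\eta>0$ the set $\{W\in\cX(\mu):d(\cO;\cA;W)<\eta\}$ is open. It suffices to show that it is dense. Let $W_0\in\cX(\mu)$. We may assume $L(E_j)\le1/2$. The laws $\mu_j=(\mu-\nu_j)/(1-L(E_j))$ satisfy $\mu_j\le2\mu$ and converge to $\mu$. By Lemma \ref{l2.2} there are $U_j\in\cX(\mu_j)$ with $U_j\to W_0$ in measure. Put $b=1+2\int\tr W_0$. For large $j$ there are $A\in\cA$ and $P\in\cP(\cO_*)$ such that $Q=A-P$ satisfies $\tr\int QV_jQ^*<\eta/b$. Fix such a $j$ and define
\[
 \widetilde W_k=V_j\circ\varphi_k\ \text{ on }\varphi_k^{-1}(E_j),\qquad\widetilde W_k=U_j\ \text{ elsewhere}.
\]
By Proposition \ref{p3.2}(ii) the distributions of the $\widetilde W_k$ converge weakly to $\nu_j+(1-L(E_j))\mu_j=\mu$. Lemma \ref{l2.2} gives $W_k\in\cX(\mu)$ with $W_k-\widetilde W_k\to0$ in measure. Both sequences are uniformly integrable. Using $A-P_k$ in \eqref{f1.1}, and then $U_j\le(\tr U_j)I$ and Proposition \ref{p3.2}(ii), we get
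\begin{align*}
 \limsup_k d(\cO;\cA;W_k)&\le\limsup_k\,\tr\int(Q\circ\varphi_k)\widetilde W_k(Q\circ\varphi_k)^*\\
 &\le\int_{E_j}\tr(QV_jQ^*)+\int\tr U_j\cdot\int_{\T\setminus E_j}\tr(QQ^*)\\
 &\le b\,\tr\int QV_jQ^*<\eta .
\end{align*}
Finally, $\widetilde W_k=U_j$ outside a set of measure $L(E_j)$. So $W_k$ is arbitrarily close to $W_0$ in measure if first $j$ and then $k$ is large.
\end{proof}

\begin{cor}\label{c4.2}
Let $V$ be an invertible density with distribution $\mu$.
\begin{itemize}
\item[(i)] If $\cO$ is rich and $\log\det V$ is not integrable, then $\Delta(\cO;W)$ is singular for generic $W\in\cX(\mu)$.
\item[(ii)] If $n=1$, $\cO\cap(-\cO)$ is rich and $V^{-1}$ is not integrable, then $d(\cO;w)=0$ for generic $w\in\cX(\mu)$.
\end{itemize}
\end{cor}

\begin{proof}
Take $\cA=\cA_1$, $E_j=\{\det V<1/j\}$ and $V_j=V$ on $E_j$. Then $d(\cO_*;\cA_1;V_j)=0$ by Theorem \ref{t1.1} or \ref{t1.2}, respectively.
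\end{proof}

The next consequence will restrict the possible sets $\cA$.

\begin{pro}\label{p4.3}
Let $\cO$ be rich, let $\cO'$ be infinite, and let $S\in\cM^\geq$ be singular. There are invertible densities $W$ and $W'$ with the same distribution such that $\Delta(\cO;W)\ge S$ and $\Delta(\cO;W')=0$.
\end{pro}

\begin{proof}
For $n=1$ this follows from Corollary \ref{c4.2}(i). Let $n\ge2$. By congruence it suffices to treat $S=\diag(1,\ldots,1,0)$. Choose distinct $s_1,\ldots,s_{n-1}\in\cO'$, and put $s_n=0$. Let $H(z)$ be the $(n-1)\times n$ matrix consisting of the identity matrix followed by the column $(z^{s_1},\ldots,z^{s_{n-1}})^\top$. By Lemma \ref{l2.1}(ii), $\Delta(\cO;H^*H)\ge S$. Note that $H\xi=0$ for $\xi(z)=(z^{s_1},\ldots,z^{s_{n-1}},-1)^\top$.

Divide $\T$, up to a null set, into open arcs $J_j$ with $L(J_j)=2^{-j}$, and fix $j$. The determinant $\det(\omega_l^{s_i})_{i,l=1}^n$ is a non-zero trigonometric polynomial in $(\omega_1,\ldots,\omega_n)\in\T^n$, so it is non-zero on a dense set. Hence we can choose $\omega_1,\ldots,\omega_n$ at which it does not vanish, and disjoint arcs $F_1,\ldots,F_n$ such that the arcs $\omega_lF_l$ are disjoint and lie in $J_j$. Put $E_j=F_1\cup\ldots\cup F_n$ and
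\[
 V(z)=H(\omega_lz)^*H(\omega_lz)\ \text{ on }F_l,\qquad V=I\ \text{ outside }E_j .
\]

We claim that $\Delta(-\N;V)=0$. Let $x$ be a constant row. Let $g$ be the component of $xV^{1/2}$ orthogonal in $L^2$ to all rows $PV^{1/2}$ with $P\in\cP(-\N)$. Then $h=gV^{1/2}$ has entries in the Hardy space $H^2$, and
\[
 x\,\Delta(-\N;V)x^*=\|g\|_2^2=\int hx^* .
\]
The function $h(z)\xi(\omega_lz)$ vanishes on $F_l$, and its frequencies are bounded below. By the uniqueness theorem of F.~and M.~Riesz it vanishes almost everywhere. The columns $\xi(\omega_1z),\ldots,\xi(\omega_nz)$ are linearly independent for every $z$. So $h=0$, which proves the claim.

By upper semicontinuity there is a $\delta_j\in(0,1)$ such that $V_j=V+\delta_j1_{E_j}I$ satisfies $\tr\Delta(-\N;V_j)<1/j$. The density $W=H^*H+\sum_j\delta_j1_{J_j}I$ is invertible, and $\Delta(\cO;W)\ge S$. Since $V_j(z)=W(\omega_lz)$ on $F_l$, Proposition \ref{p4.1} applies to the distribution of $W$ with $\cA=\{I\}$. It yields $W'$.
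\end{proof}

We now construct densities with positive error. Here the sums in Theorem \ref{t3.1} are needed.

\begin{pro}\label{p4.4}
Suppose that $\cO\cap(-\cO)$ is not rich. For every law $\mu$ with $\int\log\det S\,{\rm d}\mu(S)>-\infty$ there is a $W\in\cX(\mu)$ such that $\Delta(\cO;W)$ is invertible.
\end{pro}

\begin{proof}
Apply Theorem \ref{t3.1} to the partition used in the proof of Theorem \ref{t3.3}. The selected cell is not $\N\cap\cO\cap(-\cO)$. Replacing $\cO$ by $-\cO$ if necessary, we may assume that all sums in Theorem \ref{t3.1} belong to $\cO'$.

Since $\det S\le\lambda_n(S)(\tr S)^{n-1}$, the function $\log\lambda_n$ is $\mu$-integrable. Hence the numbers
\[
 p_j=\mu\{\lambda_n\le\exp(-2^{j-1})\},\qquad c_j=\exp(2^jp_j),\qquad j\in\N,
\]
satisfy $\prod_jc_j<\infty$. Let $v_j$ equal $\exp(-2^j)$ on a set of measure $p_j$ and $1$ elsewhere. As $\int\log(c_jv_j)=0$, there is an outer function $h_j$ with $|h_j|^2=c_jv_j$ and $h_j(0)=1$.

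Starting with $f_0=w_0=1$ and $N_0=0$, we construct integers $N_j$, scalar densities $w_j\in\cW$ and polynomials $f_j$ with constant term $1$. Every non-zero frequency of $f_j$ will be a sum as in Theorem \ref{t3.1} with $F\subseteq\{1,\ldots,N_j\}$, and
\begin{equation}\label{f4.1}
 \int|f_j|^2/w_j<2c_1\cdots c_j .
\end{equation}
Suppose that step $j-1$ is complete. Apply Proposition \ref{p3.2} to $C=\bigcup_{i>N_{j-1}}D_i$. Since $h_j-1$ lies in the $L^2$-closure of $\cP(\N)$, there are $g_k\in1+\cP(C)$ with $g_k-h_j\circ\varphi_k\to0$ in $L^2$. The functions $|f_{j-1}|^2/w_{j-1}$ and $1/v_j$ are bounded, and $|h_j|^2/v_j=c_j$. Therefore
\[
 \int\frac{|f_{j-1}g_k|^2}{w_{j-1}\,(v_j\circ\varphi_k)}\longrightarrow c_j\int\frac{|f_{j-1}|^2}{w_{j-1}} .
\]
For a large $k$, put $f_j=f_{j-1}g_k$ and $w_j=w_{j-1}(v_j\circ\varphi_k)$. With a sufficiently large $N_j$ this completes step $j$.

The $w_j$ decrease to a function $w$ with $0\le w\le1$. By upper semicontinuity, Lemma \ref{l2.1}(i) and \eqref{f4.1},
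\[
 d(\cO;w)\ge\limsup_jd(\cO;w_j)\ge\Big(2\prod_jc_j\Big)^{-1}>0 .
\]
By construction, $L\{w\le\exp(-2^j)\}\ge p_j$. Choosing sets on which $w$ takes its smallest values, we obtain $B_1\supseteq B_2\supseteq\ldots$ with $L(B_j)=p_j$ and $w\le\exp(-2^j)$ on $B_j$. Their intersection is a null set. On $B_j\setminus B_{j+1}$ let the distribution of $W$ be the restriction of $\mu$ to $\{\exp(-2^j)<\lambda_n\le\exp(-2^{j-1})\}$. On $\T\setminus B_1$ let it be the restriction of $\mu$ to $\{\lambda_n>e^{-1}\}$. Then $W\in\cX(\mu)$ and $W\ge e^{-1}wI$, so $\Delta(\cO;W)$ is invertible.
\end{proof}

For $n=1$ these results combine to a statement without any hypothesis on $\cO$.

\begin{cor}\label{c4.5}
Let $n=1$. Every observation set $\cO$ has at least one of the following properties.
\begin{itemize}
\item[(i)] Every $\cX(\mu)$ contains a $w$ with $d(\cO;w)>0$.
\item[(ii)] Every $\cX(\mu)$ contains a $w$ for which $d(\cO;w)>0$ if and only if $\log w\in L^1$.
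\item[(iii)] Every $\cX(\mu)$ contains a $w$ for which $d(\cO;w)>0$ if and only if $w^{-1}\in L^1$.
\end{itemize}
\end{cor}

\begin{proof}
If $\cO$ is not rich, Proposition \ref{p2.5} gives (i). If $\cO\cap(-\cO)$ is rich, Corollary \ref{c4.2}(ii) and Lemma \ref{l2.1}(i) with $f=1$ give (iii). In the remaining case Corollary \ref{c4.2}(i) and Proposition \ref{p4.4} give (ii).
\end{proof}

\section{Criteria for exact prediction}\label{s5}

The arithmetic conclusions of Theorems \ref{t1.3} and \ref{t1.4} come from the following observation.

\begin{lem}\label{l5.1}
Let $C\subseteq\Z\setminus\{0\}$, and let $s_1,\ldots,s_r\in C$ have sum zero, where $2\le r\le n$. Then there is an $H\in I+\cP(C)$ with $\det H=0$ identically.
\end{lem}

\begin{proof}
Let $I-H$ have the entries $z^{s_1},\ldots,z^{s_r}$ at the positions $(1,2),\ldots,(r-1,r),(r,1)$ and zeros elsewhere. Then $\det H=1-z^{s_1+\ldots+s_r}$.
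\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
If $\cO$ does not contain arbitrarily long intervals, Proposition \ref{p2.5} and the hypothesis give (i). So we may assume that $\cO$ is rich, and we prove (ii).

Choose $s\in\cO'$ and put $w=|1-z^s|^2$. Lemma \ref{l2.1}(i) with $f=1-z^s$ gives $d(\cO;w)\ge1$, while $w^{-1}$ is not integrable. By the hypothesis, applied to scalar multiples of $I$, every scalar density with the distribution of $w$ has positive error. So Corollary \ref{c4.2}(ii) shows that $\cO\cap(-\cO)$ is not rich. In particular, $\cO'$ is infinite.

Proposition \ref{p4.4} and the hypothesis now give $d(\cO;\cA;W)>0$ whenever $\log\det W$ is integrable. Next, let $S\in\cM^\geq$ be singular, and take $W,W'$ from Proposition \ref{p4.3}. The error of $W'$ is zero, hence so is that of $W$. Thus $\iota(S;\cA)\le d(\cO;\cA;W)=0$.

Let $W$ be invertible with $\log\det W$ not integrable. By Corollary \ref{c4.2}(i), some density with the same distribution has a singular prediction error matrix. Its error is zero by the preceding paragraph, and hence $d(\cO;\cA;W)=0$.

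If $W$ is singular on a set $E$ of positive measure, choose $0<v\le1$ with $\int_E\log v=-\infty$. The density $W+vI$ is invertible, and $\det(W+vI)\le v(1+\tr W)^{n-1}$ on $E$. So $d(\cO;\cA;W)\le d(\cO;\cA;W+vI)=0$. This proves (ii).

Finally, suppose that at most $n$ elements of $\cO'$ have sum zero. For $H$ as in Lemma \ref{l5.1}, the density $H^*H$ is singular everywhere, and $\Delta(\cO;H^*H)\ge I$ by Lemma \ref{l2.1}(ii). This contradicts (ii).
\end{proof}

If $\cO'$ contains $a>0$ and $-b<0$, then $b$ copies of $a$ and $a$ copies of $-b$ have sum zero. So an observation set for which case (ii) occurs in arbitrarily large dimensions contains $\N$ or $-\N$.

Because Corollary \ref{c4.2} is a generic statement, the same method applies to completeness of exponentials.

\begin{thm}\label{t5.2}
Let $\Lambda\subset\Z$ omit at least two integers. Suppose that, for integrable weights $w>0$, completeness of $\{z^s:s\in\Lambda\}$ in $L^2(w)$ depends only on the distribution of $w$. Then either this system is complete for no such weight, or it is complete exactly when $\log w$ is not integrable.
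\end{thm}

\begin{proof}
For $t\notin\Lambda$ put $\cO_t=\Lambda-t$. The system is complete if and only if $d(\cO_t;w)=0$ for all $t\notin\Lambda$. If $\Lambda$ does not contain arbitrarily long intervals, Proposition \ref{p2.5} gives the first alternative. Otherwise every $\cO_t$ is rich. By Corollary \ref{c4.2}(i), Baire's theorem and the hypothesis, the system is then complete whenever $\log w$ is not integrable.

Take distinct $a,b\notin\Lambda$. For $w=|1-z^{b-a}|^2$ we have $d(\cO_a;w)\ge1$. If all sets $\cO_t\cap(-\cO_t)$ were rich, Corollary \ref{c4.2}(ii) would give completeness for a generic weight with the distribution of $w$, contrary to the hypothesis. So Proposition \ref{p4.4} applies to some $\cO_t$. Hence the system is incomplete whenever $\log w$ is integrable.
\end{proof}

Helson and Lowdenslager also considered several variables. Let $\Gamma$ be a torsion-free discrete abelian group, for example $\Z^m$. Our definitions carry over to $\cO\subseteq\Gamma\setminus\{0\}$ and to densities on the dual group with its Haar measure.

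\begin{cor}\label{c5.3}
Let $\cO$ be a proper subset of $\Gamma\setminus\{0\}$, and suppose that $(\cO,\cA)$ admits a criterion. Then, for invertible densities, the error is either always positive, or zero exactly when $\log\det W$ is not integrable.
\end{cor}

\begin{proof}
Choose $\gamma\in\Gamma\setminus(\cO\cup\{0\})$ and put $\cO_\gamma=\{s\in\Z:s\gamma\in\cO\}$, so that $1\notin\cO_\gamma$. The character $\gamma$ maps Haar measure to $L$. For a density $V$ on $\T$, polynomials with frequencies in different cosets of $\Z\gamma$ are orthogonal with respect to $V\circ\gamma$. Hence $\Delta(\cO;V\circ\gamma)=\Delta(\cO_\gamma;V)$. So $(\cO_\gamma,\cA)$ admits a criterion, and Theorem \ref{t1.3} applies to it. Every density on the dual group has the same distribution as some $V\circ\gamma$.
\end{proof}

\section{Formulas for the prediction error}\label{s6}

\begin{proof}[Proof of Theorem \ref{t1.4}]
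Take $\cO_*$ and $\varphi_k$ from Theorem \ref{t3.3}. Let $V,W\in\cW$ have the same distribution. Then $V\circ\varphi_k$ and $W\circ\varphi_k$ have this distribution too. Passing to the limit in the hypothesis, we get
\begin{gather}
 K^{-1}d(\cO_*;\cA;W)\le d(\cO;\cA;W)\le K\,d(\cO_*;\cA;W),\label{f6.1}\\
 d(\cO_*;\cA;W)\le K\,d(\cO_*;\cA;V).\label{f6.2}
\end{gather}

We first identify $\cO_*$. If $\cO_*=\emptyset$ and $s\in\cO$, then \eqref{f6.1} with $W=wI$ gives $\int w\le K\int|1-z^s|^2w$. This fails when $w$ is concentrated near $z=1$. If $\cO_*=\Z\setminus\{0\}$ and $s\in\cO'$, then \eqref{f6.1}, Theorem \ref{t1.2} and Lemma \ref{l2.1}(i) give the same inequality for $w^{-1}$. Hence $\cO_*=-\N$.

To prove \eqref{f1.3} we may assume $n\ge2$. For $b\ge0$ and $t=1+b^2$ put
\[
 F=\begin{pmatrix}1&0\\b\bar z&1\end{pmatrix},\qquad G=\begin{pmatrix}1&bz/t\\0&1\end{pmatrix},\qquad W=FF^*=G\,\diag(t^{-1},t)\,G^* .
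\]
Here $F^{\pm1}\in I+\cP(-\N)$ and $G^{\pm1}\in I+\cP(\N)$. Therefore $\Delta(-\N;W)=I$ and $\Delta(\N;W)=\diag(t^{-1},t)$. Add an identity block of order $n-2$, apply a congruence, and use \eqref{f6.2} for the resulting density and its reflection. It follows that $\iota(RR^*;\cA)$ and $\iota(RDR^*;\cA)$ differ at most by the factor $K$, where $R$ is any invertible matrix and $D$ is diagonal with entries $t^{-1},t,1,\ldots,1$ in any order. A positive diagonal matrix of determinant $1$ is a product of $n-1$ such matrices $D$. By unitary diagonalization and homogeneity we obtain \eqref{f1.3} for invertible $S$. For singular $S$ it follows from monotonicity. Now \eqref{f1.4} is a consequence of \eqref{f6.1}, \eqref{f1.3} and Theorem \ref{t1.1}.

For the last assertion it suffices to prove
\begin{equation}\label{f6.3}
 \cO'=-\cO,\qquad0\notin\cO+\cO+\cO .
\end{equation}
Indeed, \eqref{f6.3} implies that $\cO$ is closed under addition and contains $1$ or $-1$, so that it is a half-line.

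Let $n\ge3$. By \eqref{f1.3} and \eqref{f1.4}, the quotient of $\det\Delta(\cO;W)$ and $\exp\int\log\det W$ is bounded and bounded away from zero on $\cW$. Suppose that two or three elements of $C$ have sum zero, where $C=\cO'$ or $C=\cO$. Take $H$ from Lemma \ref{l5.1} and put $W_\delta=H^*H+\delta I$. Then $\int\log\det W_\delta\to-\infty$ as $\delta\to0$. If $C=\cO'$, Lemma \ref{l2.1}(ii) gives $\Delta(\cO;W_\delta)\ge I$. If $C=\cO$, then $\Delta(\cO;W_\delta^{-1})\le\int HW_\delta^{-1}H^*\le I$. Both cases are impossible, and \eqref{f6.3} follows.

Let $K=1$. Then $d(\cO;w)=\exp\int\log w$ for scalar $w\in\cW$. Take $w=1-\varepsilon h$, where $h$ is a real trigonometric polynomial with mean zero. Comparing the coefficients of $\varepsilon^2$ and $\varepsilon^3$ by means of Lemma \ref{l2.3}, we find
\[
 \int|\Pi_\cO h|^2=\frac12\int h^2,\qquad\int h\,|\Pi_\cO h|^2=\frac13\int h^3 .
\]
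For $h=z^s+z^{-s}$, $s\ne0$, the first identity says that exactly one of $s,-s$ lies in $\cO$. For $h=g+\bar g$ with $g\in\cP(\cO)$, the second then reads $\operatorname{Re}\int g^3=0$. Taking $g=z^{s_1}+z^{s_2}+z^{s_3}$ with $s_1,s_2,s_3\in\cO$, we obtain \eqref{f6.3}.
\end{proof}

\section{Further examples and open problems}\label{s7}

\begin{exe}\label{e7.1}
Let $q\in\N$. For an invertible scalar density $w$ put $v(z)=\min\{w(\omega z):\omega^q=1\}$.

(i) Let $\cO\cap q\Z=\emptyset$. For $P\in\cP(\cO)$ the mean of $1-P(\omega z)$ over the $q$th roots of unity is $1$, so $d(\cO;w)\ge\int v>0$. Applying this to $w=\lambda_n(W)$, we see that case (i) of Theorem \ref{t1.3} holds for all $n$ and $\cA$.

(ii) Let $-\N\subseteq\cO$ and $\cO\cap q\N=\emptyset$. If $\log w$ is integrable, so is $\log v$. The outer function with modulus $v^{1/2}$ is a function of $z^q$, and Lemma \ref{l2.1}(i) gives $d(\cO;w)>0$. On the other hand, $\Delta(\cO;W)\le\Delta(-\N;W)$. So case (ii) holds for every $\cA$ such that $\iota(\,\cdot\,;\cA)$ vanishes at the singular matrices. This covers Nakazi's sets and uncountably many others.
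\end{exe}

\begin{exe}\label{e7.2}
Let $\cO=(-\N)\setminus\{-k\}$. If $\log w$ is not integrable, repeated application of Theorem \ref{t1.1} shows that $\{z^s:s<-k\}$ is complete in $L^2(w)$. Also $d(\cO;w)\ge d(-\N;w)$. So case (ii) holds for $n=1$, and case (i) fails for every $n$. Since $k$ and $-k$ both lie in $\cO'$, case (ii) fails for $n\ge2$. Hence for $n\ge2$ no pair $(\cO,\cA)$ admits a criterion.
\end{exe}

The last example shows that Theorem \ref{t1.3} has no analogue for conditions that are only sufficient. It uses an inequality of the type found by J.-A.~Chao and M.~H.~Taibleson \cite{CT}.

\begin{exe}\label{e7.3}
Let $\cO=\bigcup_{j\ge0}3^j(1+3\Z)$. We show that $w^{-\beta}\in L^1$ implies $d(\cO;w)>0$ for some $\beta<1$, but not for $\beta=1/2$. Put $\omega=e^{2\pi i/3}$.

There is a $p\in(0,1)$ such that $\frac13\sum_{l=0}^2|1+b\omega^l|^p\ge1$ for all $b\in\mathbb C$. Indeed, near $b=0$ the mean is $1+p^2|b|^2/4+O(|b|^3)$, uniformly for $p\in[1/2,1]$. For $|b|\ge2$ the inequality is clear. On the remaining compact annulus it is strict for $p=1$, and hence for $p$ close to $1$.

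For $f\in1+\cP(\cO)$ let $f_j$ be the part of $f$ with frequencies in $3^j\Z$. Rotation through $2\pi/3^{j+1}$ fixes $f_{j+1}$ and multiplies $f_j-f_{j+1}$ by $\omega$. Thus $\int|f_j|^p\ge\int|f_{j+1}|^p$, and so $\int|f|^p\ge1$. H\"older's inequality gives $d(\cO;w)\ge(\int w^{-\beta})^{-1/\beta}$ with $\beta=p/(2-p)<1$.

On the other hand, write $z=e^{2\pi it}$, and let $t_1,t_2,\ldots$ be the ternary digits of $t\in[0,1)$. Let $B_m$ be the set where $t_1,\ldots,t_m$ are non-zero, so that $L(B_m)=(2/3)^m$. The function $\omega^{t_j}$ has frequencies in $3^{j-1}(1+3\Z)$. Hence $g_m=\prod_{j\le m}(1-\omega^{t_j})$ has mean $1$ and all other frequencies in $\cO$. Moreover, $|g_m|^2=3^m1_{B_m}$. Put $w=2^{-m}/(m+1)$ on $B_m\setminus B_{m+1}$, $m\ge0$. Then $w^{-1/2}$ is integrable, because $2\sqrt2<3$. But the Fej\'er means of $g_m$ show that $d(\cO;w)\le\int|g_m|^2w\le1/(m+1)$ for all $m$.
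\end{exe}

Three questions remain open.
\begin{itemize}
\item Theorem \ref{t1.3} lists the possible criteria, but we have no arithmetic description of all observation sets that admit one.
\item In case (i) of that theorem we say nothing about densities that are singular on a set of positive measure.
\item For $n\le2$ and $K>1$ we do not know whether the hypothesis of Theorem \ref{t1.4} forces $\cO$ to be a half-line.
\end{itemize}

\begin{thebibliography}{00}

\bibitem{Bo} Bourgain, J.: Some remarks on Banach spaces in which martingale difference sequences are unconditional. Ark. Mat. 21 (1983), 163--168.

\bibitem{BS} Bu, S.; Schachermayer, W.: Approximation of Jensen measures by image measures under holomorphic functions and applications. Trans. Amer. Math. Soc. 331 (1992), 585--608.

\bibitem{CT} Chao, J.-A.; Taibleson, M.~H.: A sub-regularity inequality for conjugate systems on local fields. Studia Math. 46 (1973), 249--257.

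\bibitem{CMP} Cheng, R.; Miamee, A.~G.; Pourahmadi, M.: Some extremal problems in $L^p(w)$. Proc. Amer. Math. Soc. 126 (1998), 2333--2340.

\bibitem{De} Deuber, W.: Partitionen und lineare Gleichungssysteme. Math. Z. 133 (1973), 109--123.

\bibitem{DH} Deuber, W.; Hindman, N.: Partitions and sums of $(m,p,c)$-sets. J. Combin. Theory Ser. A 45 (1987), 300--302.

\bibitem{DS} Duffin, R.~J.; Schaeffer, A.~C.: A class of nonharmonic Fourier series. Trans. Amer. Math. Soc. 72 (1952), 341--366.

\bibitem{Ed} Edgar, G.~A.: Analytic martingale convergence. J. Funct. Anal. 69 (1986), 268--280.

\bibitem{FKL} Frank, M.; Klotz, L.; Lasarow, A.: Extremal representations of functions of matrices and applications to multivariate prediction. Preprint, arXiv:2606.19359 (2026).

\bibitem{HL} Helson, H.; Lowdenslager, D.: Prediction theory and Fourier series in several variables. Acta Math. 99 (1958), 165--202.

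\bibitem{KL} Klotz, L.; Lasarow, A.: Extremal problems for matrix-valued polynomials on the unit circle and applications to multivariate stationary sequences. J. Approx. Theory 125 (2003), 42--62.

\bibitem{KM} Klotz, L.; Medina, J.~M.: ${\mathcal I}_H$-singularity and ${\mathcal I}_H$-regularity of multivariate stationary processes over LCA groups. Probab. Math. Statist. 41 (2021), 173--192.

\bibitem{Ko} Kolmogorov, A.~N.: Stationary sequences in Hilbert space (Russian). Bull. Moscow State Univ., Math. 2 (1941), no.~6, 1--40.

\bibitem{Na} Nakazi, T.: Two problems in prediction theory. Studia Math. 78 (1984), 7--14.

\bibitem{OU} Olevskii, A.; Ulanovskii, A.: On the Szeg\H{o}--Kolmogorov completeness theorem. Preprint (2019).

\bibitem{SW} Srinivasan, T.~P.; Wang, J.-K.: Weak$^*$-Dirichlet algebras. in: Function Algebras (Tulane Univ., 1965), Scott, Foresman, Chicago, 1966, 216--249.

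\bibitem{Sz} Szeg\H{o}, G.: Beitr\"age zur Theorie der Toeplitzschen Formen. Math. Z. 6 (1920), 167--202.

\bibitem{WM} Wiener, N.; Masani, P.: The prediction theory of multivariate stochastic processes, I. The regularity condition. Acta Math. 98 (1957), 111--150.

\end{thebibliography}

\end{document}
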